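\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sub}{\subseteq}
\newcommand{\Si}{\Sigma}
\newcommand{\key}[1]{k({#1})}
\newcommand{\fb}{f_{\rm bip}}
\newcommand{\un}[1]{\mathbf{e}_{#1}}
\def\boto{\mkern1.5mu\bot\mkern2.5mu}

\begin{document}

\title{On the Size of Finite Counterexamples for Unary Independence Atoms and Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The simplest evidence that a database constraint does not follow from others is a small table that separates them. For keys alone, and for unary independence atoms alone, two tuples always suffice. We ask how many tuples are needed when the two classes are combined, provided that a finite counterexample exists. The answer is governed by the divisor function. Over $n$ attributes, the worst case equals the least perfect square with at least $n/4$ divisors, up to a factor polynomial in $n$. It is therefore $n^{(2/\ln 3+o(1))\ln\ln n}$. If every premise involves exactly two attributes, one from each side of a bipartition of the schema, then squares are replaced by arbitrary positive integers and the constant $2/\ln 3$ drops to $1/\ln 2$.
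\end{abstract}

\section{Introduction}
A key $\key{X}$ forbids two tuples to agree on the attributes in $X$. A unary independence atom $A\boto B$ demands that every value in column $A$ occurs together with every value in column $B$. Thus keys limit the number of tuples in a relation, while independence atoms call for more of them. Hannula, Kontinen and Link \cite{hkl14,hkl16} showed that this tension makes the combined class much more intricate than its parts: finite implication differs from general implication, and it has no axiomatization of bounded arity.

In this article we look at the relations that witness the failure of a finite implication. As an example, consider a table \textsc{delivery}(part, supplier, day, dock) with the constraints
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
part $\boto$ supplier & day $\boto$ dock & part $\boto$ day\\
$\key{\text{part, supplier}}$ & $\key{\text{day, dock}}$ &
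\end{tabular}
\end{center}
Each supplier delivers each part exactly once, each dock is used exactly once a day, and each part arrives every day. A designer may ask whether $\key{\text{part, day}}$ follows. It does not, but every finite counterexample has fewer parts than docks, and both numbers divide the number of deliveries. By chaining such patterns, one violated key can force the number of tuples to have many divisors.

Divisibility already plays a quiet role in \cite[Lemma~3]{hkl14}. The counterexamples constructed there have $(m+3)!$ tuples, where $m$ can be linear in the number of attributes, and the factorial serves to make all column sizes divide the number of tuples. This suggests the following question. \emph{How large must a finite counterexample be, and does arithmetic really have a say in it?} Let $f(n)$ be the least number such that every implication between keys and unary independence atoms over $n$ attributes that has a finite counterexample has one with at most $f(n)$ tuples. We show that for all sufficiently large $n$:
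\begin{itemize}
\item $f(n)$ is at least the least perfect square with $n/4$ or more divisors, and hence is not polynomially bounded.
\item This bound is tight up to a polynomial factor, for keys of any size. Consequently $f(n)=n^{(2/\ln 3+o(1))\ln\ln n}$.
\item For premises that form a bipartite graph on the attributes, as do the sets used for non-axiomatizability in \cite{hkl14}, the same holds with positive integers in place of squares. The worst case is then $n^{(1/\ln 2+o(1))\ln\ln n}$.
\end{itemize}

Neither class shows any growth in isolation. For keys, the two violating tuples of a counterexample already form a counterexample. For unary independence atoms, two tuples that differ exactly on $A$ and $B$ refute $A\boto B$ whenever it can be refuted. Later work on the interaction of independence atoms with keys, functional dependencies and inclusion dependencies \cite{hkl16,hkl21} concerns axiomatizations, complexity and Armstrong relations. We know of no earlier study of $f(n)$. The exponential bounds for Armstrong relations \cite{bdfs} measure something else, since such a relation has to refute all non-consequences at once.

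Our lower bound is a short variation of the counting argument in \cite{hkl14}. Most of the work goes into the upper bound, which is a problem of design theory. A finite relation in which all pairs of attributes are both independent and keys is an orthogonal array of strength two and index one. By Chowla, Erd\H{o}s and Straus \cite{ces}, such arrays with $n$ columns exist for every column size above a polynomial in $n$. We need an analogue for columns of many different sizes, in which some pairs of columns repeat no combination of values, some omit none, and some do neither. Related balanced arrays with three columns appear in work on mixed covering arrays \cite{am,mmz}. The decomposition theorem of Barber et al.\ \cite{bklot} treats a fixed number of columns of equal size, whereas the dependence on $n$ is what matters here. Theorem~\ref{thm:array} supplies the analogue for column sizes that divide the number of rows and lie within a factor of two of its square root, after a blow-up polynomial in $n$ and the logarithm of the number of rows.

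Several ideas in its proof are borrowed. We start from a Chinese remainder code (see \cite{grs}). We correct errors by signed local moves that are set aside in advance, in the tradition of \cite{gj,keevash}, and we spread these moves by Valiant's random routing \cite{valiant}. Finally, we pass from an array of high index to one of index one by labelling over a finite field, as in the constructions of Wilson \cite{wilson} and Blanchard \cite{blanchard}. The new point is to combine these steps at polynomial cost.

\section{Preliminaries}

\subsection{Definitions}
A \emph{relation schema} $R$ is a finite set of attributes, each with an infinite domain. A \emph{relation} $r$ over $R$ is a set of tuples over $R$, and $r(X)$ denotes its projection to $X\sub R$. We write $AB$ for $\{A,B\}$.

An \emph{array} over $R$, with finite value sets $V_A$ for $A\in R$, is a finite multiset of elements of $\prod_A V_A$, called \emph{rows}. For $A\neq B$, an \emph{edge on} $AB$ is a pair $(a,b)\in V_A\times V_B$. A row $t$ \emph{contains} this edge if $t(A)=a$ and $t(B)=b$. The $AB$-\emph{matrix} of an array records how many rows contain each edge on $AB$. The pair $AB$ is \emph{injective} if all entries are at most $1$, and \emph{surjective} if all entries are at least $1$. A \emph{line} of a matrix is one of its rows or columns. Values of different attributes are regarded as different objects.

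\subsection{Independence Atoms and Keys}
A relation $r$ satisfies the \emph{key} $\key{X}$ if no two distinct tuples of $r$ agree on $X$. It satisfies the \emph{unary independence atom} $A\boto B$ if for all $t,t'\in r$ some $t''\in r$ has $t''(A)=t(A)$ and $t''(B)=t'(B)$. We allow $A=B$, in which case the atom says that $A$ is constant. For finite $r$ and $A\neq B$ we have
\begin{align}
r\models A\boto B\ &\Longrightarrow\ |r(A)|\,|r(B)|\le |r|,\text{ with equality iff }r\models\key{AB},\label{eq:ind}\\
r\models \key{AB}\ &\Longrightarrow\ |r(A)|\,|r(B)|\ge |r|.\label{eq:key}
\end{align}

\subsection{Counterexamples}
Let $\Si\cup\{\phi\}$ be a set of keys and unary independence atoms over $R$. A \emph{counterexample} for $(\Si,\phi)$ is a \emph{finite} relation that satisfies $\Si$ and violates $\phi$. Thus $f(n)$ is the largest size of a smallest counterexample, over all pairs $(\Si,\phi)$ with $|R|=n$ that have one.

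We call $\Si$ \emph{bipartite} if $R$ has a partition into $R_1$ and $R_2$ such that each member of $\Si$ is a key or an atom on one attribute of $R_1$ and one of $R_2$. We define $\fb(n)$ like $f(n)$, with $\Si$ restricted to bipartite sets. For $\nu\in\{1,2\}$, let $s_\nu(x)$ be the least $\nu$th power of a positive integer that has at least $x$ divisors.

\subsection{Tools}
We use three known facts.
\begin{itemize}
\item[T1] (Iwaniec \cite{iwaniec}.) There is a constant $c$ such that, if $M$ has at most $\omega\ge2$ distinct prime factors, then any $c(\omega\ln\omega)^2$ consecutive integers include one that is coprime to $M$.
\item[T2] (Integrality of flows.) In a real matrix with integer line sums, every entry can be replaced by its floor or its ceiling so that all line sums are preserved.
\item[T3] (Chernoff--Hoeffding bounds \cite{hoeffding}.) Consider $2^{O(q)}$ random variables, each of which is hypergeometric or a sum of independent $[0,4]$-valued variables. If their means are $O(m)$, where $m\ge q$, then with positive probability all of them are within $O(\sqrt{mq})$ of their means.
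\end{itemize}
All implied constants in this article are absolute.

\section{Arrays with Prescribed Column Sizes}\label{sect:array}
In this section we show that, for suitable column sizes, the necessary conditions \eqref{eq:ind} and \eqref{eq:key} become sufficient after a small blow-up. The set $D$ in the following theorem will later be the key that has to be violated.

\begin{theorem}\label{thm:array}
There is a constant $q_0$ with the following property. Let $|R|=n\ge2$ and $D\sub R$. Let $N$ be a positive integer, and for $A\in R$ let $h_A$ be a divisor of $N$ with $\sqrt N/2\le h_A\le 2\sqrt N$. Let $q\ge\max\{q_0,n,\log_2N\}$ be a power of two, and let $w:=q^{53}$. Then there is an array with $w^2N$ rows, with exactly $wh_A$ values occurring in each column $A$, such that
\begin{enumerate}
\item $AB$ is injective if $h_Ah_B\ge N$ and $AB\not\sub D$;
\item $AB$ is surjective if $h_Ah_B<N$, or if $h_Ah_B=N$ and $AB\not\sub D$;
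\item some two rows agree exactly on $D$, and any two rows agree either exactly on $D$ or on at most two attributes.
\end{enumerate}
\end{theorem}

Throughout the section, $q\ge n$ is a sufficiently large power of two, and
\[\mu:=q^{12},\qquad \lambda:=q^{20}.\]
In Subsect.~\ref{sub:matrices} we construct arrays whose matrices are prescribed and have entries of order $\mu$. In Subsect.~\ref{sub:slopes} we construct orthogonal arrays from which prescribed edges have been cut out. Both are used in Subsect.~\ref{sub:proof} to repair a Chinese remainder code.

\subsection{Prescribing the Matrices}\label{sub:matrices}
In this subsection $1\le H\le 2^q$ is a real number and $V_A=\mathbb Z_{h_A}$, where $H/2\le h_A\le 2H$. Write $\un a$ for the unit vector of a value $a$. A \emph{rectangle} on $AB$ is a matrix $(\un a-\un{a'})\otimes(\un b-\un{b'})$, and its \emph{corners} are $(a,b)$, $(a',b)$, $(a,b')$ and $(a',b')$. For $0\le i,j\le q$, the \emph{basic rectangle} $(a,b,i,j)$ is the one with $a'=a+2^i$ and $b'=b+2^j$.

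\begin{lemma}\label{lem:fill}
Let $\Delta$ be an integer matrix on $V_A\times V_B$ with zero line sums and entries of absolute value at most $\beta$, where $\beta\ge q$. Then $\Delta$ is an integer combination of basic rectangles with coefficients $O(\beta)$.
\end{lemma}

\begin{proof}
We first write $\Delta$ as a sum of rectangles in which each edge is a corner $O(\beta)$ times. Let an arc $a\to b$ stand for $\un a\otimes\un b$, and an arc $b\to a$ for its negative. A closed walk of length four then stands for a rectangle. The matrix $\Delta$ becomes a bipartite directed multigraph whose in- and out-degrees agree, so it splits into directed cycles.

For each cycle $v_1\ldots v_{2\ell}$ and each $i$, choose a vertex $v_i^*$ on the side opposite to $v_i$, uniformly and independently. The cycle is the sum of the closed walks
\[
v_i\,v_{i+1}\,v^*_{i+1}\,v^*_i\quad(i\text{ modulo }2\ell)
\qquad\text{and}\qquad
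v^*_i\,v^*_{i+1}\,v^*_{2\ell-i}\,v^*_{2\ell+1-i}\quad(1\le i<\ell).
\]
Apart from the arcs of $\Delta$, the corners of these rectangles come from four families: the edges $v_iv_i^*$, the edges $v_i^*v_{i+1}^*$ with $i$ odd, those with $i$ even, and the edges $v_i^*v^*_{2\ell+1-i}$ with $1<i<\ell$. Each member is used at most twice. Within each family, taken over all cycles, the members are independent, and the expected number of members equal to a given edge is at most $2\beta$. By T3 we can fix the choices so that each edge is a corner $O(\beta)$ times.

Next choose, for each of these rectangles independently, a uniform $(a^*,b^*)\in V_A\times V_B$. The rectangle is a signed sum of the four matrices $(\un x-\un{a^*})\otimes(\un y-\un{b^*})$, where $(x,y)$ ranges over its corners. Represent $a^*-x$ by $u\in[0,h_A)$ and $b^*-y$ by $v\in[0,h_B)$. Telescoping along the binary expansions of $u$ and $v$ writes this matrix as a sum of basic rectangles. For given $i,j$, the only one that can occur is
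\[\bigl(x+(u\bmod 2^i),\ y+(v\bmod 2^j),\ i,\ j\bigr).\]
The distribution of $(u,v)$ does not depend on $(x,y)$. Summing over all corners, we see that each basic rectangle is used $O(\beta)$ times in expectation. Each rectangle contributes at most four of these uses, so T3 finishes the proof.\qed
\end{proof}

\begin{lemma}\label{lem:matrices}
For each pair $AB$, let $X_{AB}$ be an integer matrix on $V_A\times V_B$ whose entries are within $q^2$ of $\mu H^2/(h_Ah_B)$. Assume that, for each $A$ and $a\in V_A$, the sum $g_a$ of line $a$ of $X_{AB}$ does not depend on $B$. Then some array has $AB$-matrix $X_{AB}$ for all pairs $AB$.
\end{lemma}

\begin{proof}
All the matrices have the same total $G=(\mu+O(q^2))H^2$. A \emph{switch} for a rectangle on $AB$ consists of four rows that contain its four corners and agree outside $AB$. By replacing these rows with two copies each of the rows at two opposite corners, we can add the rectangle to the $AB$-matrix or subtract it. No other matrix changes.

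For each pair $AB$ and each basic rectangle on it take $q^7$ switches, whose values outside $AB$ are chosen uniformly and independently. This gives $G_1=O(q^{11}H^2)$ rows. For fixed $i,j$, each corner of $(a,b,i,j)$ runs through $V_A\times V_B$ as $(a,b)$ does. Hence every possible row has the same expected multiplicity. By T3 we can fix the switches so that, for all $AB$, all entries of their $AB$-matrix are $G_1/(h_Ah_B)+O(q^6)$.

Let $G_2:=G-G_1=(\mu-O(q^{11}))H^2$. A value $a\in V_A$ still has to occur $g'_a=G_2/h_A+O(q^6H)>0$ times in order to occur $g_a$ times in total. Add $G_2$ rows by listing the required values of each column in an independent random order. The number of new rows containing $(a,b)$ is hypergeometric, with mean
\[g'_ag'_b/G_2=G_2/(h_Ah_B)+O(q^6)=O(q^{12}).\]
By T3 we can fix the orders so that each $X_{AB}$ differs from the current $AB$-matrix by a matrix with entries $O(q^{6.5})$. This difference has zero line sums. By Lemma~\ref{lem:fill} it is a combination of basic rectangles with coefficients at most $q^7$ in absolute value, and the switches remove it.\qed
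\end{proof}

\subsection{Prescribing the Missing Slopes}\label{sub:slopes}
Let $F\sub E$ be the fields of orders $q$ and $\lambda$, and fix distinct $\alpha_A\in F$ for $A\in R$. To \emph{inflate} an array is to replace each row $t$ by the $q^2$ rows
\[\bigl((t(A),\,u+v\alpha_A)\bigr)_{A\in R},\qquad u,v\in F.\]
Afterwards each edge $((a,u),(b,u'))$ lies in as many rows as $(a,b)$ did before.

The following gadget lets us treat one pair of attributes differently from all the others.

\begin{lemma}\label{lem:gadget}
Fix a pair $AB$ and $c\in F\setminus\{0\}$. Let $c_{AB}:=c$, and let $c_{CC'}:=0$ for all other pairs. There is an array with all value sets $F\times F$ in which an edge $((x,u),(x',u'))$ on any pair $CC'$ lies in exactly one row if $x-x'\neq c_{CC'}$, and in no row otherwise.
\end{lemma}

\begin{proof}
By scaling first components we may assume $c=1$. Let $\tau:F\to\{0,1\}\sub F$ be additive with $\tau(1)=1$, and choose distinct $\gamma_C\in F\setminus\{0,1\}$ for $C\notin AB$. For $y,z,u,v\in F$ with $z\ne0$, let $v':=v$ if $z=1$ and $v':=v+1$ otherwise, and take the row
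\[
t(A)=(y+z\tau(v),\,u),\quad t(B)=(y+z\tau(v'),\,v'),\quad t(C)=(y+z\gamma_C,\,u+v\gamma_C).
\]
On $AB$ the first components differ by $0$ if $z=1$ and by $z$ otherwise, so never by $1$. On all other pairs they are distinct. Hence only permitted edges occur. There are $q^3(q-1)$ rows and equally many permitted edges on each pair, so it remains to recover $y,z,u,v$ from any two entries.

On a pair without $B$, the second components give $u,v$, and then the first components give $y,z$. On $BC$ with $C\notin AB$ we know $v'$, so the first components give $y,z$, and then we obtain $v$ and $u$. On $AB$ we know $u$ and $v'$, the difference of the first components gives $z$, and then we obtain $v$ and $y$.\qed
\end{proof}

The \emph{slope} of an edge $(x,x')\in E\times E$ on $AB$ is $(x-x')/(\alpha_A-\alpha_B)$. If the values have further components, then we ignore these when computing the slope. For $\xi\in E^R$, let $\sigma_{AB}(\xi)$ be the slope of $(\xi_A,\xi_B)$. The \emph{orbit} of $\xi$ is the inflation of the $\lambda$ rows $(\xi_A+y)_{A\in R}$, $y\in E$. On each pair $AB$ it contains every edge of slope $\sigma_{AB}(\xi)$ once, and no other edge.

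\begin{lemma}\label{lem:cell}
For each pair $AB$ let $S_{AB}\sub E$ have exactly $\mu$ elements. There is an array with all value sets $E\times F$ in which an edge on any pair $AB$ lies in no row if its slope is in $S_{AB}$, and in exactly one row otherwise.
\end{lemma}

\begin{proof}
Let $S$ be the union of all $S_{AB}$, and let $m:=|S|-\mu$. Enumerate $S\setminus S_{AB}$ as $s^1_{AB},\ldots,s^m_{AB}$. We will choose $\xi^1,\ldots,\xi^m\in E^R$ such that, with $\theta^j_{AB}:=\sigma_{AB}(\xi^j)-s^j_{AB}$, the points
\begin{equation}\label{eq:points}
s^j_{AB}+\kappa\,\theta^j_{AB}\qquad(1\le j\le m,\ AB\text{ a pair},\ \kappa\in F\setminus\{0\})
\end{equation}
are distinct and lie outside $S$. Choose the vectors one after another, uniformly at random. A new vector gives at most $q^3/2$ points. Each of them is uniform in $E$, and any two of them coincide with probability $1/\lambda$, because their difference is a non-constant affine function of the vector. The earlier points and $S$ together have at most $\mu q^5/2$ elements. Hence the choice fails with probability at most $(q^3/2)(\mu q^5/2+q^3/2)/\lambda<1$, and the vectors exist.

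The array has three parts.
\begin{enumerate}
\item For each $z\in E$ that is neither in $S$ nor among the points \eqref{eq:points}, take the orbit of $(z\alpha_A)_{A\in R}$. It has slope $z$ on every pair.
\item For each $j$ take the orbit of $\xi^j$.
\item For each $j$ and $AB$, let $s:=s^j_{AB}$ and $\theta:=\theta^j_{AB}\neq0$. For each $y$ in a set of representatives of $E/\theta F$, take the array of Lemma~\ref{lem:gadget} for $AB$ and $c=\alpha_A-\alpha_B$, and rename each value $(x,u)$ of each column $C$ as $(y+s\alpha_C+\theta x,\,u)$.
\end{enumerate}
Consider the rows of part 3 for fixed $j$ and $AB$. On pairs other than $AB$, they contain once each the edges with slope in $(s+\theta F)\setminus\{s\}$. On $AB$, they contain once each the edges with slope in $(s+\theta F)\setminus\{\sigma_{AB}(\xi^j)\}$. They contain no other edges, and the slope omitted on $AB$ is supplied by part 2. Thus every edge with slope outside $S$ occurs exactly once. An edge on $AB$ with slope in $S$ occurs once if this slope is some $s^j_{AB}$, and otherwise not at all.\qed
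\end{proof}

\subsection{Proof of Theorem \ref{thm:array}}\label{sub:proof}
Replace each $h_A$ by $q^{29}h_A$ and $N$ by $q^{58}N$, and let $H:=\sqrt N$ for the new $N$. It remains to find an array with the multiplier $q^{24}$ in place of $w$. We now have $q^{29}\le H\le 2^q$. Since both $N/h_A$ and $h_B$ are multiples of $q^{29}$,
\begin{equation}\label{eq:gap}
h_Ah_B\neq N\quad\Longrightarrow\quad\Bigl|\frac{N}{h_Ah_B}-1\Bigr|\ge\frac{q^{29}}{2H}.
\end{equation}
In the first two steps the value sets are $V_A=\{0,\ldots,h_A-1\}$.

\subsubsection{Step 1: An Approximate Solution.}
Choose pairwise coprime integers $p_A$ with $h_A\le p_A\le h_A+q^5$. This can be done one by one using T1, as the product of the earlier ones has $O(q^2)$ prime factors. Form the rows $(x\bmod p_A)_{A\in R}$ for $0\le x<N$, and discard those that have an entry outside its value set. Call the resulting array $P$. A \emph{gap} is an edge on a pair $AB$ with $h_Ah_B\le N$ that lies in no row of $P$. We claim:
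\begin{itemize}
\item[P1] An edge on $AB$ lies in at most $4$ rows of $P$, and in at most one if $h_Ah_B\ge N$.
\item[P2] A value $a\in V_A$ occurs in $\deg(a)=N/h_A+O(q^6)$ rows of $P$.
\item[P3] A value $a\in V_A$ lies in $O(q^6)$ gaps on each pair $AB$.
\end{itemize}
By the Chinese remainder theorem, P1 holds even before discarding. At that stage $a$ occurs in $N/h_A+O(q^5)$ rows. At most $4nq^5$ of them are discarded, which gives P2. Moreover, before discarding, any $p_B$ consecutive rows among those containing $a$ have distinct $B$-entries. If $h_Ah_B\le N$, then the rows containing $a$ therefore show at least $h_B-O(q^5)$ distinct $B$-entries, and only $O(q^6)$ of these are lost. This gives P3.

\subsubsection{Step 2: A Correction of High Index.}
We construct an array $Q$ that complements $\lambda-\mu$ copies of $P$. It has three kinds of rows:
\begin{itemize}
\item two \emph{marked rows} $t_0,t_1$ that agree exactly on $D$;
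\item for each gap, $\lambda-\mu$ \emph{gap rows} that contain this gap and no other gap;
\item \emph{filler rows}.
\end{itemize}
The occurrence of a gap in one of its gap rows is called \emph{exempt}, and so are the occurrences in $t_1$ of edges on pairs inside $D$. All other occurrences of edges in rows of $Q$ are \emph{ordinary}. Let the matrix $Y_{AB}$ count the ordinary occurrences on $AB$. We will achieve:
\begin{itemize}
\item[Q1] The entries of $Y_{AB}$ are at most $5\mu$. They are at most $\mu$ if $h_Ah_B>N$, at least $\mu$ if $h_Ah_B<N$, and equal to $\mu$ if $h_Ah_B=N$ and $AB\not\sub D$.
\item[Q2] Each $a\in V_A$ occurs in exactly $g_a:=\lambda N/h_A-(\lambda-\mu)\deg(a)>0$ rows of $Q$. In particular, $(\lambda-\mu)|P|+|Q|=\lambda N$.
\end{itemize}

Fix any marked rows. By P3, a uniform row through a given gap contains another gap with probability $O(q^8/H)\le 1/2$. Choose each gap row uniformly among the admissible rows, independently of the others. This conditioning at most doubles probabilities. There are $O(q^8H)$ gaps, and $O(q^7)$ of them share a value with a given edge. Hence the expected number of ordinary occurrences of this edge in gap rows is
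\[\lambda\cdot O\bigl(q^8H/H^2+q^7/H\bigr)=O(1).\]
By T3 we can fix the gap rows so that every edge has $O(q)$ ordinary occurrences so far.

We now prescribe $Y_{AB}$. For $a\in V_A$, let $y_a$ be $g_a$ minus the number of exempt occurrences of edges on $AB$ through $a$. Define $y_b$ for $b\in V_B$ in the same way. Then $\sum_ay_a=\sum_by_b=:y$. By P2 and P3, both $g_a$ and $y_a$ are $\mu N/h_A+O(\lambda q^6)$, and hence positive. The same holds for $b$. It follows that
\begin{equation}\label{eq:Y}
\frac{y_ay_b}{y}=\frac{\mu N}{h_Ah_B}\bigl(1+O(q^{14}/H)\bigr).
\end{equation}
The matrix $(y_ay_b/y)$ has the integer line sums $y_a$ and $y_b$. Let $Y_{AB}$ be a rounding of it as in T2. The inequalities in Q1 follow from \eqref{eq:gap}, \eqref{eq:Y} and $N\le4h_Ah_B$. If $h_Ah_B=N$ and $AB\not\sub D$, then by P1 the value $a$ lies in exactly $h_B-\deg(a)$ gaps on $AB$. Hence
\[y_a=\lambda h_B-(\lambda-\mu)\deg(a)-(\lambda-\mu)(h_B-\deg(a))=\mu h_B.\]
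Likewise $y_b=\mu h_A$, so all entries equal $\mu$.

Let $X_{AB}$ be $Y_{AB}$ minus the ordinary occurrences in the marked rows and the gap rows. Its entries are $\mu H^2/(h_Ah_B)+O(q)$. The sum of its line $a$ is $g_a$ minus the number of marked rows and gap rows with the value $a$, which does not depend on $B$. Lemma~\ref{lem:matrices} now provides filler rows such that Q1 and Q2 hold.

\subsubsection{Step 3: Reduction of the Index.}
We give each row of $Q$ a vector $\xi\in E^R$. The slope of an occurrence of an edge on $AB$ in this row is then $\sigma_{AB}(\xi)$. We require:
\begin{itemize}
\item[S1] The ordinary occurrences of an edge $e$ have distinct slopes. We write $U_e$ for the set of these slopes.
\item[S2] The $\lambda-\mu$ occurrences of a gap $e$ in its gap rows have distinct slopes. If $|U_e|\ge\mu$, then these slopes include all of $E\setminus U_e$.
\end{itemize}
Both marked rows get the zero vector. This respects S1, since no edge is ordinary in both. We treat the filler rows next and the gap rows last, one row at a time. Gap rows have no ordinary occurrences of gaps. So $U_e$ is final for every gap $e$ once the filler rows are done, and we can then prescribe one slope for each gap row so that S2 holds. For each row choose $\xi$ uniformly, subject to the prescribed slope if there is one. Each of its other slopes is uniform in $E$. By Q1, the choice violates S1 with probability at most $5\mu q^2/\lambda<1$. Hence suitable vectors exist.

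We now define an array $r'$ with value sets $V_A\times E\times F$. Attach to each row of $Q$ the orbit of its vector. Attach to each row $t$ of $P$ an array from Lemma~\ref{lem:cell}, with the sets $S_{AB}$ chosen as follows. Let $e$ be the edge of $t$ on $AB$. If $|U_e|\le\mu$, then let $S_{AB}\supseteq U_e$, and otherwise let $S_{AB}\sub U_e$. In the array attached to any row $t$, prefix all values of each column $A$ by $t(A)$. Let $r'$ be the multiset union of the results. By Q2 all values occur in $r'$, and its number of rows is
\[\lambda q^2|Q|+\lambda(\lambda-\mu)q^2|P|=(\lambda q)^2N.\]

Consider an edge of $r'$ on $AB$ with slope $z$, whose prefixes form the edge $e$. It lies in one row of $r'$ for each occurrence of $e$ in $Q$ with slope $z$, and in one for each row of $P$ through $e$ whose set $S_{AB}$ omits $z$. It lies in no other row. By P1, S1 and S2, and allowing for $t_1$, this makes at most $7$ rows. We have two cases of interest.
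\begin{itemize}
\item Assume $h_Ah_B\ge N$ and $AB\not\sub D$. If $e$ is not a gap, then all its occurrences in $Q$ are ordinary, and $|U_e|\le\mu$. At most one row of $P$ contains $e$, and for this row $U_e\sub S_{AB}$. If $e$ is a gap, then $h_Ah_B=N$ and $|U_e|=\mu$, so by S2 its $\lambda$ occurrences in $Q$ take each slope once. Hence $AB$ is injective.
\item Assume $h_Ah_B<N$, so that $|U_e|\ge\mu$. If $e$ is a gap, then it occurs in $Q$ with every slope by S2. Otherwise some row of $P$ contains $e$, and for this row $S_{AB}\sub U_e$. Hence $AB$ is surjective.
\end{itemize}
An injective pair with $h_Ah_B=N$ is surjective by counting. Thus $r'$ satisfies items 1 and 2. Since $t_0$ and $t_1$ have the same vector, $r'$ also has two rows $t_0',t_1'$ that agree exactly on $D$.

\subsubsection{Step 4: Triples of Attributes.}
Call two rows of $r'$ adjacent if they contain a common edge. Each row has at most $6\binom n2\le3q^2$ neighbours. Let $F'\supseteq F$ be the field of order $q^3$. We can greedily give each row $t$ a colour $\chi(t)\in F'$ such that $\chi(t'_0)=\chi(t'_1)$, while every other pair of adjacent rows gets two distinct colours. Replace each row $t$ by the $q^6$ rows
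\[\bigl((t(A),\ u+v\alpha_A+\chi(t)\alpha_A^2)\bigr)_{A\in R},\qquad u,v\in F'.\]
As with inflation, items 1 and 2 are preserved. The rows obtained from $t_0'$ and $t_1'$ with the same $u,v$ agree exactly on $D$. Conversely, suppose that two new rows agree on three attributes. A polynomial of degree at most two is determined by three values, so they have the same $u$, $v$ and colour. Hence they come from two adjacent rows of the same colour, that is, from $t'_0$ and $t'_1$. This gives item 3.

The column sizes have been multiplied by $q^{29}\cdot\lambda\cdot q\cdot q^3=q^{53}$ in total, and the number of rows is the original $N$ times the square of this factor. Theorem~\ref{thm:array} is proved.\qed

\section{The Size of Finite Counterexamples}
We can now determine the growth of $f$ and $\fb$.

\begin{theorem}\label{thm:main}
For keys and unary independence atoms, and all sufficiently large $n$,
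\[s_2(n/4)\le f(n)\le n^{107}s_2(n/4)\quad\text{and}\quad s_1(n/4)\le \fb(n)\le n^{107}s_1(n/4).\]
\end{theorem}

Lemma~\ref{lem:arith} collects the arithmetic that we need. The lower bounds are then proved in Lemma~\ref{lem:lower}, and the upper bounds in Lemma~\ref{lem:upper}.

\subsection{Numbers with Many Divisors}
The first item below is the classical estimate of Wigert and Ramanujan (see \cite{ramanujan}) together with its version for squares. We include the short argument.

\begin{lemma}\label{lem:arith}
Let $\nu\in\{1,2\}$.
\begin{enumerate}
\item $\ln s_\nu(x)=\bigl(\nu/\ln(\nu+1)+o(1)\bigr)\ln x\ln\ln x$ as $x\to\infty$.
\item For large $n$, some $\nu$th power $N\le n^{o(1)}s_\nu(n/4)$ has at least $n$ divisors in the interval $(\sqrt N,2\sqrt N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $M=\prod p^{a_p}$, then $M^\nu$ has $\prod(\nu a_p+1)$ divisors. For the upper bound in item 1, let $M$ be the product of the first $\lceil\log_{\nu+1}x\rceil$ primes and apply the prime number theorem. For the lower bound, let $s_\nu(x)=M^\nu$ and $y:=\ln M/(\ln\ln M)^3$. The primes up to $y$ contribute $O(y\ln\ln M)$ to $\sum\ln(\nu a_p+1)$. For the other primes we use $\nu a_p+1\le(\nu+1)^{a_p}$ and $\sum_{p>y} a_p\le\ln M/\ln y$. Hence
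\[\ln x\le(\ln(\nu+1)+o(1))\ln M/\ln\ln M,\]
which gives the claim because $M^\nu\ge x$.

For item 2, let $N_0:=s_\nu(n\ln n)=M^\nu$. The least prime $p'$ not dividing $M$ is $O(\ln M)$. Replacing a factor $p^{a_p}$ of $M$ by $p^{\lfloor a_p/2\rfloor}p'$ does not decrease the number of divisors of $M^\nu$. By minimality, $p^{a_p}\le p'^2$ for all $p$. For a uniformly random divisor $d$ of $N_0$, the exponents of the primes are independent. Thus $\log_2d$ has mean $\log_2\sqrt{N_0}$ and variance at most
\[\sum_p(\log_2p^{a_p})^2=O(\ln M\ln\ln M)=o(\ln^2n).\]
By Chebyshev's inequality there is a positive integer $J=o(\ln n)$ such that at least half of the divisors are within a factor $2^J$ of $\sqrt{N_0}$. By the symmetry $d\mapsto N_0/d$, at least $(n\ln n)/4-1$ divisors lie in $(\sqrt{N_0},2^J\sqrt{N_0}]$. So for some $0\le j<J$, at least $n$ of them lie in $(2^j\sqrt{N_0},2^{j+1}\sqrt{N_0}]$. We let $N:=4^jN_0\le n^{o(1)}N_0$.

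Finally, multiplying by the $\nu$th power of the least missing prime shows that $s_\nu(2x)=O(s_\nu(x)\ln^2s_\nu(x))$. Applying this $O(\ln\ln n)$ times, we obtain $N_0\le n^{o(1)}s_\nu(n/4)$.\qed
\end{proof}

\subsection{The Lower Bound}
Let $m\ge1$, and let $R$ contain the $4m+1$ attributes $C$ and $A_i,B_i$ for $1\le i\le 2m$. Define
\begin{align*}
\Gamma_m&:=\{A_i\boto B_i,\ \key{A_iB_i}:1\le i\le 2m\}\cup\{A_i\boto B_{i+1}:1\le i<2m\},\\
\Gamma'_m&:=\Gamma_m\cup\{C\boto A_1,\ \key{CA_1},\ C\boto B_1,\ \key{CB_1}\},\\
D_m&:=\{A_1,B_2,A_3,B_4,\ldots,A_{2m-1},B_{2m}\}.
\end{align*}
The set $\Gamma_m$ is bipartite, and $(\Gamma_1,\key{D_1})$ is the example from the introduction.

\begin{lemma}\label{lem:lower}
Both $(\Gamma_m,\key{D_m})$ and $(\Gamma'_m,\key{D_m})$ have counterexamples. The size of each such counterexample has at least $m+1$ divisors, and in the second case it is a perfect square.
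\end{lemma}

\begin{proof}
By Lemma~\ref{lem:arith}, some square $N$ has divisors $\sqrt N=\delta_1<\dots<\delta_{2m}\le2\sqrt N$. Apply Theorem~\ref{thm:array} with $D:=D_m$, $h_{A_i}:=\delta_i$, $h_{B_i}:=N/\delta_i$, and size $\sqrt N$ for all other attributes. No key of $\Gamma_m'$ lies inside $D_m$, and $h_{A_i}h_{B_{i+1}}<N$. Hence the rows form a counterexample for both pairs.

Now let $r$ be any counterexample for $(\Gamma_m,\key{D_m})$, and let $a_i:=|r(A_i)|$ and $b_i:=|r(B_i)|$. By \eqref{eq:ind} we have $a_ib_i=|r|$ and $a_ib_{i+1}\le|r|$. For odd $i$ the inequality is strict, since $A_iB_{i+1}\sub D_m$ is not a key of $r$. Therefore
\[a_1<a_2\le a_3<a_4\le\dots\le a_{2m-1}<a_{2m},\]
and all these numbers divide $|r|$. If $r\models\Gamma'_m$, then also $a_1|r(C)|=|r|=b_1|r(C)|$. Thus $a_1=b_1$ and $|r|=a_1^2$.\qed
\end{proof}

With $m:=\lfloor(n-1)/4\rfloor$ we have $m+1\ge n/4$, and both lower bounds of Theorem~\ref{thm:main} follow.

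\subsection{The Upper Bound}
We shrink a given counterexample. Of its column sizes, we essentially retain only how their pairwise products compare with the number of tuples.

\begin{lemma}\label{lem:upper}
Let $|R|=n$ be sufficiently large, and assume that $(\Si,\phi)$ has a counterexample. Then it has one with at most $n^{107}s_2(n/4)$ tuples. If $\Si$ is bipartite, then it has one with at most $n^{107}s_1(n/4)$ tuples.
\end{lemma}

\begin{proof}
Let $r_0$ be a counterexample, and let $M:=|r_0|\ge2$ and $d_A:=|r_0(A)|$. Let $R_{\rm c}:=\{A:d_A=1\}$ and $R_{\rm k}:=\{A:d_A=M\}$. We will choose an array, overwrite its columns in $R_{\rm c}$ by a constant and its columns in $R_{\rm k}$ by row numbers, and let $r$ be the set of the resulting rows.

Then $r$ satisfies all atoms that involve $R_{\rm c}$ and all keys that meet $R_{\rm k}$. Every other atom $A\boto B$ of $\Si$ has $A\ne B$, and $A,B\notin R_{\rm k}$ by \eqref{eq:ind}. We call such $AB$ a \emph{required pair}. For every other key $\key X$ of $\Si$, the set $X\setminus R_{\rm c}$ is a key of $r_0$ with at least two attributes. We call it a \emph{required key}. For $r\models\Si$ it suffices that, in the array, all required pairs are surjective and no two rows agree on a required key. Let $q$ be the power of two with $n\le q<2n$. We have two cases.

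\medskip\noindent
\emph{Case 1: $\phi$ is $A\boto B$ with $A\neq B$ and $d_Ad_B\le M$.}
Since $r_0$ violates $\phi$, we have $A,B\notin R_{\rm c}$, and hence $A,B\notin R_{\rm k}$. Moreover $|r_0(AB)|<d_Ad_B\le M$. So $AB$ is neither a required pair nor a required key. Over the field of order $q$, take the $q^2$ rows $(u+v\gamma_C)_{C\in R}$, where the $\gamma_C$ are distinct except that $\gamma_A=\gamma_B$. All pairs other than $AB$ are injective and surjective, and every required key contains such a pair. Hence $r\models\Si$. The columns $A$ and $B$ are equal and not constant, so $r$ violates $\phi$.

\medskip\noindent
\emph{Case 2: all other $\phi$.}
Take $N$ from Lemma~\ref{lem:arith}, with $\nu=2$ for the first claim and $\nu=1$ for the second. Let $\delta_1<\dots<\delta_n$ be divisors of $N$ in $(\sqrt N,2\sqrt N]$.

Let $x_A:=\ln(d_A/\sqrt M)$. For the second claim, add $\varepsilon$ to $x_A$ for $A\in R_1$ and subtract it for $A\in R_2$. Here $\varepsilon>0$ is so small that afterwards no $x_A$ is zero, and every sum $x_A+x_B$ that was non-zero keeps its sign. The sums for required pairs and required keys are unchanged, because $\Si$ is bipartite.

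Let $z_1<z_2<\cdots$ list the distinct non-zero numbers $|x_A|$, and define
\[
h_A:=\begin{cases}\delta_j&\text{if }x_A=z_j,\\ \sqrt N&\text{if }x_A=0,\\ N/\delta_j&\text{if }x_A=-z_j.\end{cases}
\]
The middle case arises only when $N$ is a square. Then $h_Ah_B-N$ has the sign of $x_A+x_B$. Consequently it has the sign of $d_Ad_B-M$ whenever $AB$ is a required pair, a required key, or satisfies $d_Ad_B\neq M$.

If $\phi$ is a key, then let $D\ne R$ be the set of all attributes on which two fixed tuples of $r_0$ that violate $\phi$ agree. Otherwise let $D:=\emptyset$. In both cases no subset of $D$ is a key of $r_0$. Since $\log_2N\le n$ for large $n$, Theorem~\ref{thm:array} gives an array with
\[q^{106}N\le n^{107}s_\nu(n/4)\]
rows. A required pair has $h_Ah_B\le N$ by \eqref{eq:ind}, with strict inequality if it lies inside $D$. Hence it is surjective. A required key does not lie inside $D$. If it has two attributes, then it is injective by \eqref{eq:key} and item 1. If it has more, then no two rows agree on it by item 3. Thus $r\models\Si$.

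If $\phi$ is a key, then $R_{\rm c}\sub D$ and $R_{\rm k}\cap D=\emptyset$. So two rows that agree exactly on $D$ still do so after the overwriting, and they violate $\phi$.

If $\phi$ is $A\boto B$, then $A,B\notin R_{\rm c}$, so neither column is constant in $r$. This refutes $\phi$ if $A=B$. Otherwise $d_Ad_B>M$, and by \eqref{eq:ind} it suffices to show that $|r(A)|\,|r(B)|>|r|$. This is clear if $A$ or $B$ is in $R_{\rm k}$. If neither is, then $|r(A)|\,|r(B)|=q^{106}h_Ah_B>q^{106}N\ge|r|$.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Together with item 1 of Lemma~\ref{lem:arith}, it yields the growth rates announced in the introduction.

\begin{corollary}
For keys and unary independence atoms over $n$ attributes,
\[f(n)=n^{(2/\ln3+o(1))\ln\ln n}\qquad\text{and}\qquad \fb(n)=n^{(1/\ln2+o(1))\ln\ln n}.\]
\end{corollary}

By Lemma~\ref{lem:lower}, both rates are attained with $O(n)$ premises, each of which involves only two attributes.

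\section{Conclusion}
We have determined, up to a polynomial factor, how many tuples can be needed to refute a finite implication between keys and unary independence atoms. The constraints can force the size of a counterexample to be a square and to have linearly many divisors. In the worst case, all their other demands together add only a polynomial factor. We made no attempt to optimize this factor, and we do not know whether it can be reduced to $n^{o(1)}$. We also leave open whether Theorem~\ref{thm:array} holds with $w=1$ as soon as $N$ exceeds a fixed polynomial in $n$, which would be a full analogue of the theorem of Chowla, Erd\H{o}s and Straus.

\end{document}
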